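\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tm}{T_{\mathrm{mem}}}
\newcommand{\Ts}{T_{\mathrm{single}}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}

\begin{document}
\title{A square-root privacy threshold\\ for learning with quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
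\maketitle

\begin{abstract}
A learner with quantum memory can need exponentially fewer samples than one who measures each sample on arrival. We ask how much quantum local differential privacy (QLDP) it takes to remove this advantage. Each sample has $n$ sites of dimension $q$. The learner with memory sees every site through an $\eps$-QLDP channel, while the learner without memory sees the samples without noise. The advantage is known to vanish for $\eps\le\log\frac{q}{q-1}\approx 1/q$, because the channels then break entanglement. We show that the threshold has order $1/\sqrt q$ in two settings: separable samples with arbitrary private channels, and arbitrary samples with private channels that replace their input by a fixed state with probability $1/2$. Below the threshold, any test on $T$ private samples can be replaced by nonadaptive single-site measurements on $24T$ samples, even if the channels preserve entanglement. Conversely, for all large $q$ there is an $O(1/\sqrt q)$-QLDP channel for which, when $n$ is large, a testing problem on separable samples takes $q\log q$ private samples with memory and $e^{n/q}$ noiseless samples without it. For one private channel acting on a whole $d$-dimensional sample and $\eps\le1$, we bound the advantage by a factor $O(1+\eps^2d)$ with no further assumption. We also show that a polynomial advantage occurs at every fixed $\eps>0$ if $d$ is unrestricted.
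\end{abstract}

\tableofcontents

\section{Introduction}

In the local model of differential privacy, the owners of sensitive data randomize it before anyone else sees it. For quantum data the randomizer is a quantum channel, and privacy means that no measurement of its output can tell two inputs apart by more than a factor $e^\eps$ in likelihood \cite{HRF,YH}. Since the outputs are quantum, the analyst may store them and measure them jointly. Without privacy, such joint measurements can save exponentially many samples \cite{CCHL}. It is therefore important to know which values of $\eps$ leave room for this saving.

Bhalerao, Nuradha and Leditzky \cite{BNL} gave a first answer. They proved that an $\eps$-QLDP channel with $q$-dimensional input is entanglement-breaking when $\eps\le\log\frac q{q-1}$, and that this constant is optimal. They deduced that, in this range, a learner with quantum memory can be simulated by single-copy measurements of the original samples. Their theorem locates the point at which entanglement can survive. It leaves open where a learning advantage can survive.

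Other work concerns noise without a privacy constraint. Cotler, Gong and Kannan \cite{CGK} showed that local depolarizing noise destroys the two-copy advantage in purity testing, and that error-correcting structure in the data can preserve an advantage under erasures. Noisy shallow sources and noisy memories are studied in \cite{Absence,Loss}. A related question arises in quantum data locking, where a receiver with a key competes against an adversary who must measure without it. Entanglement-breaking channels cannot lock information \cite{Guha}, while some channels of zero private capacity can lock it against their environment \cite{Winter}.

We show that entanglement and the learning advantage have thresholds of different orders.

\subsection{Main results}

Write $\Tm(\cQ)$ for the number of samples needed to solve a testing problem with quantum memory when each sample passes through the channel $\cQ$. Write $\Ts$ for the number of \emph{noiseless} samples needed with adaptive single-copy measurements.

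\medskip
\noindent\textbf{The advantage disappears before entanglement does.}
Let $\cQ$ be a tensor product of $\eps$-QLDP channels on $\C^q$. If the samples are separable across the sites and
$$\eps\le\frac1{5\sqrt q},$$
then $\Ts\le24\,\Tm(\cQ)$ (Theorem~\ref{thm:sim}). The bound does not depend on the number of sites or on the output dimensions. For entangled samples the same holds when $\eps\le\sqrt{\lambda}/(5\sqrt q)$, provided that each channel begins by replacing its input by a fixed state with probability $\lambda$. For large $q$ these ranges contain channels that preserve entanglement.

\medskip
\noindent\textbf{An exponential advantage at the same order.}
There is an absolute constant $C$ such that, for all large $q$, some $(C/\sqrt q)$-QLDP channel $\cN$ on $\C^q$ has the following property. For all large $n$ there is a testing problem on $n$ sites with
$$\Tm(\cN^{\otimes n})\le q\log q,\qquad \Ts\ge e^{n/q}$$
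(Theorem~\ref{thm:adv}). The samples are separable and the channel has $\lambda=1/2$, so the order $1/\sqrt q$ is optimal in both settings above. In particular, a constant-versus-exponential advantage is compatible with every fixed level of local privacy, using sites of dimension $O(1+\eps^{-2})$. The construction is probabilistic, the constant $C$ is very large, and we count only samples, not computation.

\medskip
\noindent\textbf{One private channel on the whole sample.}
If $\cN$ is any $\eps$-QLDP channel on a $d$-dimensional sample and $\eps\le1$, then $\Ts=O(1+\eps^2d)\,\Tm(\cN)$ (Theorem~\ref{thm:global-sim}). Some dependence on $d$ is necessary. For every fixed $\eps>0$ there are channels and problems, of growing dimension, with $\Tm\le T$ and $\Ts\ge T^{3/2-o(1)}$ as $T\to\infty$ (Theorem~\ref{thm:global-adv}).

\subsection{Structure of the paper}
Section~\ref{sec:back} gives the definitions and tools. Section~\ref{sec:sim} proves the simulation theorem, and Section~\ref{sec:adv} proves that its order is optimal. Section~\ref{sec:global} treats globally private noise, and Section~\ref{sec:concl} lists what remains open. The appendix constructs two families of unitaries.

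\section{Background}\label{sec:back}

\subsection{Notation}
Hilbert spaces are finite-dimensional, input dimensions are at least $2$, and logarithms are natural. We write $\cL(B)$ for the operators on $B$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt or Euclidean norm. The maximally mixed input state is $\pi$, the adjoint of a channel $\cN$ is $\cN^\dagger$, and $D(\cdot\|\cdot)$ is the relative entropy. For a unit vector $|\psi\rangle$ we put $\psi=|\psi\rangle\langle\psi|$. The \emph{uniform POVM} on $\C^q$ is $\{q\,\psi\,\mathrm d\psi\}$, where $\mathrm d\psi$ is the invariant probability measure on pure states.

\subsection{Quantum local differential privacy}

\begin{definition}
A channel $\cN$ is \emph{$\eps$-QLDP} if $\Tr[M\cN(\rho)]\le e^\eps\Tr[M\cN(\rho')]$ for all states $\rho,\rho'$ and all $0\le M\le I$. Equivalently, $\cN(\rho)\le e^\eps\cN(\rho')$ for all states $\rho,\rho'$.
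\end{definition}

We will check privacy as follows. Suppose that, for a fixed state $\sigma$ and all states $\rho$,
\begin{equation}\label{eq:criterion}
\cN(\rho)=\sigma^{1/2}(I+Z(\rho))\sigma^{1/2},\qquad\|Z(\rho)\|\le\zeta\le\tfrac12 .
\end{equation}
Then $\cN$ is $3\zeta$-QLDP, because $\log\frac{1+\zeta}{1-\zeta}\le3\zeta$.

\begin{definition}
Let $0<\lambda<1$. A channel $\cN$ has a \emph{blanket of weight $\lambda$} if there are a channel $\cM$ and a state $\rho_0$ such that $\cN(\rho)=\cM((1-\lambda)\rho+\lambda\rho_0)$ for all states $\rho$.
\end{definition}

The name comes from the classical privacy blanket of \cite{Blanket}. The condition says that $\cN-\lambda\Tr[\,\cdot\,]\cN(\rho_0)$ is completely positive. Privacy alone makes this map positive for $\lambda\le e^{-\eps}$, but does not make it completely positive.

\subsection{Testing with and without quantum memory}
A \emph{testing problem} is a pair $(\mathcal C_0,\mathcal C_1)$ of sets of states on $A_1\otimes\cdots\otimes A_n$. It is \emph{separable} if all these states are mixtures of $n$-fold product states. A learner solves it by accepting with probability at most $1/3$ on every $\rho\in\mathcal C_0$ and at least $2/3$ on every $\rho\in\mathcal C_1$.

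We use the two models of \cite{CCHL}. The number $\Tm(\cQ)$ is the least $T\ge1$ for which one measurement of $\cQ(\rho)^{\otimes T}$ solves the problem. The number $\Ts$ is the least $T\ge1$ for which it is solved by measuring $T$ copies of $\rho$ one at a time. Each of these measurements may act jointly on all $n$ sites and may depend on earlier outcomes.

Our learners with memory combine many tests into one. We use a variant of the quantum OR bound \cite{HLM}.

\begin{lemma}\label{lem:or}
Given projections $\Pi_1,\dots,\Pi_K$, there is a projection $P$ such that, for every state $\omega$ and every $k$,
$$\Tr[\omega P]\le16\sum_{j}\Tr[\omega\Pi_j],\qquad \Tr[\omega(I-P)]\le\tfrac18+2\Tr[\omega(I-\Pi_k)].$$
\end{lemma}
\begin{proof}
Let $P$ be the spectral projection of $S=\sum_j\Pi_j$ for $(1/16,\infty)$. Then $P\le16S$, which gives the first bound. Since $\Pi_k\le S$, we have $\|(I-P)\Pi_k\|^2\le1/16$. Hence
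$\|(I-P)\omega^{1/2}\|_2\le\frac14+\|(I-\Pi_k)\omega^{1/2}\|_2$, and squaring gives the second bound.
\end{proof}

\subsection{Two families of unitaries}
The following standard consequences of random matrix theory are proved in the appendix.

\begin{lemma}\label{lem:input}
For every $p\ge1$ there are traceless Hermitian unitaries $U_1,\dots,U_p$ on $\C^{2p}$ such that $\sum_\alpha|\langle u|U_\alpha|v\rangle|^2\le64$ for all unit vectors $u,v$.
\end{lemma}

\begin{lemma}\label{lem:output}
For all $m,k\ge1$ there are a dimension $b$ and traceless unitaries $W_1,\dots,W_m$ on $\C^b$ with $\Tr[W_\alpha^\dagger W_{\alpha'}]=b\,\delta_{\alpha\alpha'}$ such that
\begin{align}
\Big\|\sum_\alpha x_\alpha\otimes W_\alpha\Big\|&\le3\Big(\sum_\alpha\|x_\alpha\|^2\Big)^{1/2}&&\text{for all }x_\alpha\in\cL(\C^k),\label{eq:one}\\
\Big\|\sum_{\alpha\ne\alpha'}y_{\alpha\alpha'}W_\alpha W_{\alpha'}^\dagger\Big\|&\le4\|y\|_2&&\text{for all }y_{\alpha\alpha'}\in\C.\label{eq:two}
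\end{align}
\end{lemma}

\section{High local privacy removes the advantage of memory}\label{sec:sim}

We begin with the idea of the proof. For a channel $\cN$ on $\C^q$, put $\tau_\psi=\cN((q+1)\psi-I)$. The second-moment formula for $\mathrm d\psi$ gives
\begin{equation}\label{eq:invert}
\cN(\rho)=\int q\Tr[\psi\rho]\,\tau_\psi\,\mathrm d\psi .
\end{equation}
The proof in \cite{BNL} shows that $\tau_\psi$ is a state when $\eps\le\log\frac q{q-1}$, so that the learner can prepare it. For larger $\eps$ it may have negative eigenvalues. We then use it as an unbiased estimator, in the manner of classical shadows \cite{HKP}. Such estimators typically have variance exponential in the number of sites. We show that privacy makes the second moment at each site \emph{no larger} than that of the quantum observable being estimated, so that nothing accumulates. This comparison is akin to the less-noisy orders between channels; see \cite{HRS,ZW} and the references there.

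\begin{theorem}\label{thm:sim}
For $i=1,\dots,n$, let $\cN_i$ be an $\eps_i$-QLDP channel with input dimension $q_i$, and put $\cQ=\bigotimes_i\cN_i$. Consider a testing problem, and assume one of the following.
\begin{enumerate}
\item[(a)] The problem is separable, and $\eps_i\le1/(5\sqrt{q_i})$ for every $i$.
\item[(b)] Each $\cN_i$ has a blanket of weight $\lambda_i$, and $\eps_i\le\sqrt{\lambda_i}/(5\sqrt{q_i})$.
\end{enumerate}
Then $\Ts\le24\,\Tm(\cQ)$. The single-copy learner applies the uniform POVM to every site.
\end{theorem}

Fix one $\eps$-QLDP channel $\cN\colon\cL(\C^q)\to\cL(B)$. Put $\bar\sigma=\cN(\pi)$, $\kappa=e^\eps-1$ and $\widehat H(\psi)=\Tr[H\tau_\psi]$. Define two sesquilinear forms on $\cL(B)\otimes\C^q$ by
\begin{align*}
\sF(H\otimes v,H'\otimes v')&=\langle v|\cN^\dagger(H^\dagger H')|v'\rangle,\\
\sG(H\otimes v,H'\otimes v')&=\int q\,\overline{\widehat H(\psi)}\,\widehat{H'}(\psi)\,\langle v|\psi|v'\rangle\,\mathrm d\psi .
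\end{align*}
We abbreviate $\sF(\xi,\xi)$ to $\sF(\xi)$, and likewise for $\sG$. The form $\sG$ is positive semidefinite. So is $\sF$, and so is the form defined in the same way from any completely positive map, as one sees from a Kraus representation.

\begin{lemma}\label{lem:moment}
Let $\xi=\sum_{k=1}^qH_k\otimes e_k$, where $(e_k)$ is an orthonormal basis and $\Tr[\bar\sigma H_k]=0$ for all $k$. Then
$$\sG(\xi)\le12\,q\,\kappa^2\sum_k\Tr[\bar\sigma H_k^\dagger H_k].$$
\end{lemma}
\begin{proof}
Put $a_k=\cN^\dagger(H_k)$. This operator is traceless, so $\widehat{H_k}(\psi)=(q+1)\Tr[a_k\psi]$. By privacy, $\cN(\psi)-\bar\sigma=\bar\sigma^{1/2}Z_\psi\bar\sigma^{1/2}$ for some $Z_\psi$ with $\|Z_\psi\|\le\kappa$. H\"older's inequality gives
$$|\Tr[a_k\psi]|=|\Tr[\bar\sigma^{1/2}H_k\bar\sigma^{1/2}Z_\psi]|\le\kappa\|H_k\bar\sigma^{1/2}\|_2 .$$
The operator norm is at most twice the numerical radius, so
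\begin{equation}\label{eq:a}
\|a_k\|^2\le4\kappa^2\Tr[\bar\sigma H_k^\dagger H_k].
\end{equation}

The integral $\int\psi^{\otimes3}\mathrm d\psi$ is the sum of the six permutation operators divided by $q(q+1)(q+2)$. Three of the permutations contribute zero because the $a_k$ are traceless. The others give
$$\sG(\xi)=\frac{q+1}{q+2}\bigg(\sum_k\|a_k\|_2^2+\Big\|\sum_ka_ke_k\Big\|_2^2+\sum_{k,l}\langle a_l^\dagger e_k,a_k^\dagger e_l\rangle\bigg).$$
The first two terms are each at most $q\sum_k\|a_k\|^2$. By Cauchy--Schwarz, the third is at most $\sum_{k,l}\|a_l^\dagger e_k\|_2^2$, which equals the first. Now apply \eqref{eq:a}.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\eps\le1/(5\sqrt q)$, then $\sG(H\otimes v)\le\sF(H\otimes v)$ for all $H$ and $v$. If $\cN$ has a blanket of weight $\lambda$ and $\eps\le\sqrt\lambda/(5\sqrt q)$, then $\sG(\xi)\le\sF(\xi)$ for all $\xi$.
\end{lemma}
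\begin{proof}
We have $\widehat I=1$, and \eqref{eq:invert} says that $\int q\widehat H(\psi)\psi\,\mathrm d\psi=\cN^\dagger(H)$. The two forms therefore agree whenever one argument is $I\otimes v$. Thus adding $I\otimes v$ to $\xi$ does not change $\sF(\xi)-\sG(\xi)$, and we may assume that $\xi$ is as in Lemma~\ref{lem:moment}. In the first claim we take $e_1=v$, after normalizing $v$, and $H_k=0$ for $k>1$.

Set $\lambda=1$ in the first claim. Since $\eps\le1/(5\sqrt2)$ and $\kappa\le\eps e^\eps$,
$$12q\kappa^2\le\tfrac{12}{25}e^{2\eps}\lambda\le e^{-\eps}\lambda .$$
By Lemma~\ref{lem:moment}, it remains to show that $\sF(\xi)\ge e^{-\eps}\lambda\sum_k\Tr[\bar\sigma H_k^\dagger H_k]$. In the first claim, $\sF(\xi)=\Tr[\cN(|v\rangle\langle v|)H_1^\dagger H_1]$. In the second, complete positivity of $\cN-\lambda\Tr[\,\cdot\,]\cN(\rho_0)$ gives
$$\sF(\xi)\ge\lambda\sum_k\Tr[\cN(\rho_0)H_k^\dagger H_k].$$
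Both cases follow because every output state is at least $e^{-\eps}\bar\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Let $0\le M\le I$ be a test that solves the problem on $T=\Tm(\cQ)$ private samples. Apply the uniform POVM to each of the $m=nT$ sites of $\rho^{\otimes T}$, and from the outcomes compute the real number
$$\widehat M=\Tr[M(\tau_{\psi_1}\otimes\cdots\otimes\tau_{\psi_m})].$$
Here each $\tau_{\psi_j}$, and each of the forms $\sF_j,\sG_j$ below, is defined from the channel at site $j$. By \eqref{eq:invert}, the mean of $\widehat M$ is the acceptance probability $a=\Tr[M\cQ(\rho)^{\otimes T}]$.

If the $m$ sites are in a pure state $\phi$, expanding $M$ and $\phi$ in elementary tensors gives
$$\E\,\widehat M^2=\Big(\bigotimes_j\sG_j\Big)(M\otimes|\phi\rangle),\qquad
\Tr[M^2\cQ^{\otimes T}(\phi)]=\Big(\bigotimes_j\sF_j\Big)(M\otimes|\phi\rangle).$$
Tensor products preserve the order between positive semidefinite forms. In case (b), Lemma~\ref{lem:compare} therefore shows that the first quantity is at most the second for every $\phi$. In case (a) we need this only for $|\phi\rangle=v_1\otimes\cdots\otimes v_m$. It then follows in the same way by restricting $\sG_j$ and $\sF_j$ to $\cL(B_j)\otimes v_j$.

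Both quantities are linear in the input state. Hence $\E\,\widehat M^2\le\Tr[M^2\cQ(\rho)^{\otimes T}]\le a$, and the variance of $\widehat M$ is at most $a(1-a)\le2/9$. Average $24$ independent values of $\widehat M$ and accept if the result exceeds $1/2$. By Chebyshev's inequality, the error probability is at most $36\cdot\frac29/24=\frac13$.
\end{proof}

\begin{remark}
The theorem covers channels that preserve entanglement. Take $\mathcal T_t(\rho)=t\rho^{\mathsf T}+(1-t)\pi$ with $t=-1/(10q^{3/2})$. By the computation in \cite{BNL}, its privacy parameter is $\log\frac{1-t}{1+(q-1)t}\le1/(5\sqrt{2q})$, and it is not entanglement-breaking for $q>100$. It has a blanket of weight $1/2$, since $\mathcal T_t(\rho)=\mathcal T_{2t}((\rho+\pi)/2)$.
\end{remark}

\section{An exponential advantage at the square-root scale}\label{sec:adv}

We now show that the order in Theorem~\ref{thm:sim} cannot be improved, even when the problem is separable and the channel has a blanket.

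\begin{theorem}\label{thm:adv}
There are absolute constants $C$ and $q_0$ with the following property. For every $q\ge q_0$ there is a $(C/\sqrt q)$-QLDP channel $\cN$ with input dimension $q$ and a blanket of weight $1/2$ such that, for all $n\ge n_0(q)$, some separable testing problem on $(\C^q)^{\otimes n}$ satisfies
$$\Tm(\cN^{\otimes n})\le q\log q,\qquad\Ts\ge e^{n/q}.$$
\end{theorem}

The proof has two steps. First we find a private channel and an ensemble whose outputs hold more information than any measurement can extract from the inputs. Then we amplify this gap over many sites.

\subsection{A private channel that retains more than any measurement}
Our ensemble consists of the states $(I\pm U_\alpha)/q$. By Lemma~\ref{lem:input}, a measurement learns only $O(1/q)$ about its label. The channel records the expectations of the $U_\alpha$ in the coherences between one heavy output level and $r$ light ones. Coherence between levels whose weights have ratio $r$ gains a factor $\log r$ in relative entropy, and this produces the gap. Privacy comes from spreading the record over the unitaries of Lemma~\ref{lem:output}. Free unitaries were used in a similar way to control all outputs of a channel by Collins \cite{Collins}.

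\begin{proposition}\label{prop:channel}
Let $r\ge2$ and $s\ge4096(r+2)$ be integers, and let $q\ge2rs$ be even. There are a channel $\cN$ on $\C^q$ and a finite family of states $\rho_x$ with uniform average $\pi$ such that:
\begin{enumerate}
\item[(i)] $\cN$ has positive definite outputs, has a blanket of weight $1/2$, and is $96\sqrt{(r+2)/s}$-QLDP;
\item[(ii)] $\E_x(\Tr[E\rho_x])^2\le\big(1+\frac{64}{rs}\big)(\Tr[E\pi])^2$ for every $E\ge0$;
\item[(iii)] $D(\cN(\rho_x)\|\cN(\pi))\ge\frac{\log r}{16rs}$ for every $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $rs$ of the unitaries of Lemma~\ref{lem:input} on $A=\C^q$, and $rs$ unitaries on $\C^b$ from Lemma~\ref{lem:output}. Index both families by $\alpha=(j,l)$ with $1\le j\le r$ and $1\le l\le s$. For $x=(\alpha,\pm)$ put $\rho_x=(I\pm U_\alpha)/q$. If $E$ is a state, then
$$\E_x(q\Tr[E\rho_x])^2=1+\frac1{rs}\sum_\alpha(\Tr[EU_\alpha])^2 .$$
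Lemma~\ref{lem:input} and convexity give (ii).

\emph{The channel.} Put $\mu_0=1/2$ and $K_0=I_q\otimes I_b$. For $1\le j\le r$ put
$$\mu_j=\frac1{2r},\qquad K_j=\frac1{\sqrt s}\sum_lU_{jl}\otimes W_{jl}.$$
Let $V=\sum_{j=0}^r\sqrt{\mu_j}\,|j\rangle\otimes K_j$, and define maps with output space $\C^{r+1}\otimes\C^b$ by
$$\cM(X)=\Tr_A\big[V(X\otimes I_b/b)V^\dagger\big],\qquad\cN(X)=\tfrac12\cM(X+\Tr[X]\pi).$$
They are completely positive. Orthogonality of the $W_{jl}$ gives $b^{-1}\Tr_{\C^b}[K_j^\dagger K_j]=I_q$, so they preserve the trace. By definition, $\cN$ has a blanket of weight $1/2$.

\emph{Privacy.} Let $\sigma=\sum_j\mu_j|j\rangle\langle j|\otimes I_b/b$. For a pure state $\phi$ we have $\cM(\phi)=\sigma^{1/2}(I+Z)\sigma^{1/2}$, where $Z$ is Hermitian, $Z_{00}=0$, and for $j,k\ge1$,
$$Z_{j0}=\frac1{\sqrt s}\sum_l\langle\phi|U_{jl}|\phi\rangle W_{jl},\qquad
Z_{jk}=\frac1s\sum_{\substack{l,m\\(j,l)\ne(k,m)}}\langle\phi|U_{km}U_{jl}|\phi\rangle W_{jl}W_{km}^\dagger .$$
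Lemma~\ref{lem:input} and \eqref{eq:one} give $\sum_j\|Z_{j0}\|^2\le9\cdot64/s$. For each fixed $(k,m)$, Lemma~\ref{lem:input} with $u=U_{km}|\phi\rangle$ gives $\sum_{j,l}|\langle\phi|U_{km}U_{jl}|\phi\rangle|^2\le64$. By \eqref{eq:two}, it follows that $\sum_{j,k\ge1}\|Z_{jk}\|^2\le16\cdot64\,r/s$. Therefore
$$\|Z\|\le\Big(\sum_{j,k\ge0}\|Z_{jk}\|^2\Big)^{1/2}\le32\sqrt{(r+2)/s}\le\tfrac12 .$$
By convexity the bound holds for every output of $\cM$, and so for every output of $\cN$. Now \eqref{eq:criterion} gives (i). We also see that every output is at most $2\sigma$.

\emph{Retained information.} We compare relative entropy with its Hessian, as in \cite{GR}. For $\omega>0$ and Hermitian $X$, let
$$g_\omega(X)=\int_0^\infty\Tr[X(\omega+u)^{-1}X(\omega+u)^{-1}]\,\mathrm du .$$
This quantity decreases as $\omega$ increases in the operator order, and $g_{2\sigma}=g_\sigma/2$. Let $x=(j,l,\pm)$, $\bar\omega=\cN(\pi)$ and $X=\cN(\rho_x)-\bar\omega=\pm\cM(U_{jl})/(2q)$. The function $t\mapsto D(\bar\omega+tX\|\bar\omega)$ and its derivative vanish at $0$, and its second derivative is $g_{\bar\omega+tX}(X)$. Hence
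$$D(\cN(\rho_x)\|\bar\omega)=\int_0^1(1-t)\,g_{\bar\omega+tX}(X)\,\mathrm dt\ge\tfrac14g_\sigma(X).$$
The $(j,0)$ block of $X$ is
$$X_{j0}=\pm\frac{\sqrt{\mu_0\mu_j}}{2b\sqrt s}\sum_m\frac{\Tr[U_{jm}U_{jl}]}q\,W_{jm}.$$
The $W_{jm}$ are orthogonal, and the term $m=l$ alone gives $\|X_{j0}\|_2^2\ge1/(16rsb)$. Every block contributes a nonnegative amount to $g_\sigma(X)$. Keeping the blocks $(j,0)$ and $(0,j)$,
$$g_\sigma(X)\ge2b\,\frac{\log(\mu_0/\mu_j)}{\mu_0-\mu_j}\,\|X_{j0}\|_2^2\ge\frac{\log r}{4rs}.$$
This proves (iii).
\end{proof}

\subsection{From one site to a testing problem}
The amplification adapts random coding arguments from quantum data locking \cite{HLSW,Guha,Winter}. The unknown hypothesis plays the role of the key.

\begin{proposition}\label{prop:amplify}
Let $\cN$ be a channel on $\C^q$ with positive definite outputs, let $(\rho_x)$ be a finite family of states with uniform average $\pi$, and let $0<\beta\le1/2$. Suppose that
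$$\E_x(\Tr[E\rho_x])^2\le e^\beta(\Tr[E\pi])^2\ \text{ for all }E\ge0,\qquad\E_xD(\cN(\rho_x)\|\cN(\pi))\ge4\beta .$$
Then for all large $n$ there is a separable testing problem with $\Tm(\cN^{\otimes n})\le\lceil5\beta^{-1}\log q\rceil$ and $\Ts\ge e^{\beta n/2}/6$.
\end{proposition}

\begin{proof}
Put $d=q^n$, $\delta=e^{-\beta n/2}$ and $L=\lceil e^{2\beta n}\rceil$. For a word $w=(x_1,\dots,x_n)$, let $\rho_w=\bigotimes_i\rho_{x_i}$ and $\omega_w=\cN^{\otimes n}(\rho_w)$. Let $\bar\omega=\cN(\pi)$.

\emph{Tests for words.} Let $\Pi_w$ project onto the positive part of $\omega_w-e^{3\beta n}\bar\omega^{\otimes n}$. Then
\begin{equation}\label{eq:false}
\Tr[\bar\omega^{\otimes n}\Pi_w]\le e^{-3\beta n}.
\end{equation}
We use the inequality of \cite{Chernoff}: if $A,B\ge0$ and $\Pi$ projects onto the positive part of $A-B$, then $\Tr[A(I-\Pi)]+\Tr[B\Pi]\le\Tr[A^{1-t}B^t]$ for $0\le t\le1$. It gives
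$$\eta_n:=\E_w\Tr[\omega_w(I-\Pi_w)]\le\Big(e^{3\beta t}\,\E_x\Tr[\cN(\rho_x)^{1-t}\bar\omega^t]\Big)^n .$$
The bracket equals $1$ at $t=0$, and its derivative there is at most $3\beta-4\beta<0$. Thus $\eta_n\to0$.

\emph{The hypotheses.} A code $c$ is a list of $L$ words, and $\rho_c$ is the average of their states. Choose the words independently and uniformly. For a pure state $\phi$ on $n$ sites, put $\ell_c(\phi)=d\Tr[\phi\rho_c]$.

With the states on all other sites fixed, $\Tr[\phi\rho_w]$ has the form $\Tr[E\rho_{x_i}]$ with $E\ge0$. The first hypothesis lets us replace $\rho_{x_i}$ by $\pi$ at the cost of a factor $e^\beta$ in the second moment. Doing this at each site gives $\E_w(d\Tr[\phi\rho_w])^2\le e^{\beta n}$. Since $\ell_c(\phi)$ is an average of $L$ independent terms of mean $1$,
$$\E_c|\ell_c(\phi)-1|\le(e^{\beta n}/L)^{1/2}\le\delta .$$

Call a code \emph{good} if the average of $\Tr[\omega_w(I-\Pi_w)]$ over its words is at most $2\eta_n$. A random code is good with probability at least $1/2$. Conditioned on this event, the last expectation is at most $2\delta$. Draw $K=d^4$ codes $c_1,\dots,c_K$ independently from the conditioned distribution, and put
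$$f(\phi)=\frac1K\sum_{k=1}^K|\ell_{c_k}(\phi)-1| .$$
Each summand lies in $[0,d]$, so Hoeffding's inequality gives $\Pr[f(\phi)>3\delta]\le e^{-2d^2\delta^2}$. The function $f$ is $2d$-Lipschitz in the unit vector $|\phi\rangle$, and the unit sphere has a $\delta/(2d)$-net of size at most $(1+4d/\delta)^{2d}$. Now $d\delta^2=(qe^{-\beta})^n$ grows exponentially, while $\log(1+4d/\delta)=O(n)$. For large $n$, a union bound therefore yields good codes with
\begin{equation}\label{eq:lock}
f(\phi)\le4\delta\qquad\text{for every pure state }\phi .
\end{equation}
Fix them, and let $\mathcal C_0=\{\pi^{\otimes n}\}$ and $\mathcal C_1=\{\rho_{c_1},\dots,\rho_{c_K}\}$. This problem is separable.

\emph{Without memory.} Refine any POVM on one sample to rank one and apply \eqref{eq:lock}. The total variation distance between its outcomes on $\rho_{c_k}$ and on $\pi^{\otimes n}$ is at most $2\delta$ on average over $k$. For an adaptive learner with $T$ samples, replace the samples $\rho_{c_k}$ by $\pi^{\otimes n}$ one at a time, from first to last. At each step the earlier samples have already been replaced, so the distribution of the chosen POVM does not depend on $k$. Each step thus changes the acceptance probability, averaged over $k$, by at most $2\delta$. Solving the problem requires $2\delta T\ge1/3$.

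\emph{With memory.} Let $T=\lceil5\beta^{-1}\log q\rceil$. Apply Lemma~\ref{lem:or} to the $KL^T$ projections $\Pi_{w_1}\otimes\cdots\otimes\Pi_{w_T}$ in which $w_1,\dots,w_T$ all come from one code $c_k$, and accept on $P$. By \eqref{eq:false}, the acceptance probability on $\pi^{\otimes n}$ is at most
$$16K(Le^{-3\beta n})^T\le16\cdot2^Tq^{-n}.$$
On $\rho_{c_k}$, the private samples form the uniform mixture of the states $\omega_{w_1}\otimes\cdots\otimes\omega_{w_T}$ with words from $c_k$. Since $c_k$ is good, the rejection probability is at most $1/8+4T\eta_n$. Both errors are below $1/3$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Fix $r=\lceil e^{4096}\rceil$. Put $q'=2\lfloor q/2\rfloor$, $s=\lfloor q'/(2r)\rfloor$ and $\beta=64/(rs)\ge128/q$. For large $q$, Proposition~\ref{prop:channel} gives a $(C/\sqrt q)$-QLDP channel on $\C^{q'}$, with $C$ absolute. Since $\log r/(16rs)\ge4\beta$, Proposition~\ref{prop:amplify} applies and gives the stated bounds for large $n$.

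If $q$ is odd, precede this channel by a channel from $\C^q$ to $\C^{q'}$ that fixes all states on a $q'$-dimensional subspace, and embed the problem in that subspace. This preserves the privacy parameter, the blanket and both sample complexities.
\end{proof}

Theorems~\ref{thm:sim} and~\ref{thm:adv} together determine the order of the threshold.

\begin{corollary}
Let $\eps_{\mathrm{adv}}(q)$ be the infimum of those $\eps$ for which $\Ts/\Tm(\cQ)$ is unbounded. Here $\cQ$ ranges over tensor products of $\eps$-QLDP channels on $\C^q$, and the problem ranges over separable problems with $\Tm(\cQ)<\infty$. Then $\eps_{\mathrm{adv}}(q)=\Theta(1/\sqrt q)$ as $q\to\infty$. The same holds if all problems are allowed and the channels are required to have a blanket of weight $1/2$.
\end{corollary}

\section{Globally private noise}\label{sec:global}

We now let one private channel act on the entire sample, as in the last application of \cite{BNL}. Distinct samples are independent, so neither separability nor a blanket is needed.

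\begin{theorem}\label{thm:global-sim}
Let $\eps>0$, and let $\cN$ be an $\eps$-QLDP channel with input dimension $d$. Every testing problem satisfies
$$\Ts\le24\,\lceil12\,d\,e^\eps(e^\eps-1)^2\rceil\;\Tm(\cN).$$
\end{theorem}
\begin{proof}
For a state $\omega$ put $\mathrm{Var}_\omega(H)=\min_{z\in\C}\Tr[\omega(H-z)^\dagger(H-z)]$. Apply the uniform POVM to $\rho$. By Lemma~\ref{lem:moment}, applied to $H-\Tr[\bar\sigma H]$ and the eigenvectors of $\rho$, the variance of $\widehat H$ is at most
$$12d\kappa^2\,\mathrm{Var}_{\bar\sigma}(H)\le12d\kappa^2e^\eps\,\mathrm{Var}_{\cN(\rho)}(H).$$
Let $\tau$ be the average of $\tau_\psi$ over $\lceil12d\kappa^2e^\eps\rceil$ samples. Then $\E\tau=\cN(\rho)$, and $\E|\Tr[H\tau]|^2\le\Tr[\cN(\rho)H^\dagger H]$ for every $H$. This inequality between positive semidefinite forms passes to tensor powers. We finish as in Theorem~\ref{thm:sim}, with one independent copy of $\tau$ for each private sample.
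\end{proof}

The next theorem shows that no dimension-independent factor suffices. Its channel combines $k$ weak channels. Anticommutation forces a single-copy measurement to divide its sensitivity among them, while the quantum output keeps all $k$ signals.

\begin{theorem}\label{thm:global-adv}
For every $0<\eps\le1$ and $k\ge2$ there are an $\eps$-QLDP channel $\cN$, with finite dimensions depending on $\eps$ and $k$, and a testing problem such that
$$\Tm(\cN)=O\big(\eps^{-2}k^2\log(k/\eps)\big),\qquad\Ts=\Omega(\eps^{-2}k^3).$$
\end{theorem}

\begin{proof}
Let $s=\lceil(18k/\eps)^2\rceil$. Replacing each $W$ in Lemma~\ref{lem:output} by $\left(\begin{smallmatrix}0&W\\W^\dagger&0\end{smallmatrix}\right)$ gives orthogonal traceless Hermitian unitaries that satisfy \eqref{eq:one}. Choose $2k$ such families of size $s$ in succession, on separate tensor factors. At each step, take the tensor product of all earlier factors as the coefficient space in \eqref{eq:one}. Call the first $k$ families $(X_{il})_l$ and the last $k$ families $(Y_{il})_l$. Iterating \eqref{eq:one} gives, for $S\subseteq\{1,\dots,k\}$ and scalars $z_{\mathbf l}$ indexed by $\mathbf l=(l_i)_{i\in S}$,
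\begin{equation}\label{eq:iterate}
\Big\|\sum_{\mathbf l}z_{\mathbf l}\bigotimes_{i\in S}X_{il_i}\Big\|\le3^{|S|}\|z\|_2,
\end{equation}
and the same holds for $Y$.

Let $\gamma_1,\dots,\gamma_k$ be anticommuting Hermitian unitaries. Put $U_{il}=\gamma_i\otimes X_{il}$ and $V_{il}=\gamma_i\otimes Y_{il}$, acting on spaces $A$ and $B$, each with its own copy of the $\gamma_i$. The Hermitian operators
$$h_i=\frac1{3\sqrt s}\sum_lU_{il}^{\mathsf T}\otimes V_{il}$$
have norm at most $1$ by \eqref{eq:one}. They commute, because the signs from $A$ and $B$ cancel. Hence $J=\prod_i(I+h_i)\ge0$. The $Y_{il}$ are traceless, so $\cN(\rho)=\Tr_A[(\rho^{\mathsf T}\otimes I)J]/\dim B$ is a channel.

\emph{Privacy.} Expanding $J$ gives $\cN(\rho)=(I+\sum_{S\ne\emptyset}Z_S)/\dim B$, where
$$Z_S=\pm(3\sqrt s)^{-|S|}\sum_{\mathbf l}\Tr\Big[\rho\prod_{i\in S}U_{il_i}\Big]\prod_{i\in S}V_{il_i}.$$
The sign depends only on $|S|$ and is positive for $|S|=1$. By \eqref{eq:iterate} and duality, the vector of traces has Euclidean norm at most $3^{|S|}$. A second use of \eqref{eq:iterate} gives $\|Z_S\|\le(3/\sqrt s)^{|S|}$. Thus $\sum_{S\ne\emptyset}\|Z_S\|\le e^{\eps/6}-1\le\eps/3$, and $\cN$ is $\eps$-QLDP by \eqref{eq:criterion}.

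\emph{With memory.} Let $\mathcal C_0=\{\pi\}$, and let $\mathcal C_1$ consist of the $2ks$ states $(I\pm U_{il}/2)/\dim A$. By orthogonality, $\Tr[V_{il}\cN(\rho)]=\Tr[U_{il}\rho]/(3\sqrt s)$. This is $0$ for $\pi$ and $\pm1/(6\sqrt s)$ for the hypothesis $(i,l,\pm)$. Measure $V_{il}$ on $T$ outputs and compare the empirical mean with the midpoint. This defines a projection for each hypothesis, with both errors at most $e^{-T/(288s)}$. Lemma~\ref{lem:or} combines them into a successful test with $T=O(s\log(ks))$.

\emph{Without memory.} For real $z_{il}$, anticommutation gives $(\sum_{i,l}z_{il}U_{il})^2=I\otimes\sum_i(\sum_lz_{il}X_{il})^2$, which has norm at most $9\|z\|_2^2$. By duality, $\sum_{i,l}(\Tr[EU_{il}])^2\le9$ for every state $E$.

We finish with the likelihood-ratio argument of \cite{CCHL}. Fix a transcript of an adaptive learner, and let $E_1,\dots,E_T$ be its POVM elements, normalized to trace $1$. Its likelihood under the uniform mixture of hypotheses in $\mathcal C_1$, divided by its likelihood under $\pi$, is
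$$\E_{i,l,\pm}\prod_t\Big(1\pm\tfrac12\Tr[E_tU_{il}]\Big)\ge\exp\Big(-\frac{9T}{4ks}\Big).$$
Here we used Jensen's inequality and $\frac12\log(1-u^2/4)\ge-u^2/4$ for $|u|\le1$. The total variation distance between the two transcript distributions is therefore at most $9T/(4ks)$. It must be at least $1/3$, so $\Ts\ge4ks/27$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Local privacy forces a channel to break entanglement at $\eps$ of order $1/q$. For separable samples, and for channels with a blanket of weight $1/2$, it already removes the advantage of quantum memory at order $1/\sqrt q$. Changing $\eps$ by a constant factor at this scale takes the largest possible advantage from at most $24$ to exponential in the number of sites.

Two questions remain. For entangled samples and channels without a blanket, we know only that the threshold lies between the value $\log\frac q{q-1}$ of \cite{BNL} and $C/\sqrt q$. For a single $\eps$-QLDP channel on the whole sample, we do not know whether the polynomial separation of Theorem~\ref{thm:global-adv} can be made exponential.

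\appendices
\section{Constructing the unitaries}

\begin{proof}[Proof of Lemma~\ref{lem:input}]
Let $G_1,\dots,G_p$ be independent Haar unitaries on $\C^p$. For unit vectors $z,u,v\in\C^p$, put
$$f(z,u,v)=\operatorname{Re}\sum_\alpha z_\alpha\langle u|G_\alpha|v\rangle .$$
A real coordinate of a uniform unit vector in $\C^p$ is symmetric, and its even moments are at most those of a Gaussian of variance $1/(2p)$. Hence $\E e^{tf}\le e^{t^2/(4p)}$ and $\Pr[f>4]\le e^{-16p}$.

The unit sphere has a $1/6$-net of size at most $13^{2p}$, and $13^6<e^{16}$. So for some choice of the $G_\alpha$ we have $f\le4$ on all triples of net points. By real trilinearity, $\sup f\le4+\frac12\sup f$. Thus $\|\sum_\alpha z_\alpha G_\alpha\|\le8\|z\|_2$ for all complex $z$. The traceless Hermitian unitaries $U_\alpha=\left(\begin{smallmatrix}0&G_\alpha\\G_\alpha^\dagger&0\end{smallmatrix}\right)$ satisfy the same bound, and the lemma follows by duality.
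\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:output}]
Let $u_1,\dots,u_m$ be the generators of a free group in its left regular representation. We use three known facts.
\begin{enumerate}
\item For matrices $x_\alpha$, the norm of $\sum_\alpha x_\alpha\otimes u_\alpha$ is at most $2\max\{\|\sum_\alpha x_\alpha^\dagger x_\alpha\|,\|\sum_\alpha x_\alpha x_\alpha^\dagger\|\}^{1/2}$ \cite{HP}.
\item A linear combination of distinct reduced words of length $2$, with scalar coefficient vector $y$, has norm at most $3\|y\|_2$ \cite{Haagerup}.
\item For independent Haar unitaries $G_1,\dots,G_m$ of size $N\to\infty$, almost surely the norm of every polynomial in the $G_\alpha,G_\alpha^\dagger$ converges to the norm of the same polynomial in the $u_\alpha,u_\alpha^\dagger$ \cite{CM}.
\end{enumerate}
The third fact defines a $*$-homomorphism from the $C^*$-algebra generated by the $u_\alpha$ to the algebra of bounded matrix sequences modulo null sequences. Such a map is completely contractive. Hence, also for polynomials with coefficients in $\cL(\C^k)$, the limit superior of the norms is at most the free norm.

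The coefficients in \eqref{eq:one} and \eqref{eq:two} range over finite-dimensional spaces, and the left sides are Lipschitz in them uniformly in $N$. By compactness, for some large $N$ the $G_\alpha$ satisfy both inequalities with the relaxed constants $3$ and $4$.

Finally, let $R$ be the diagonal matrix whose entries are the $(m+1)$-th roots of unity, and set $W_\alpha=G_\alpha\otimes R^\alpha$ for $1\le\alpha\le m$. These unitaries are traceless and orthogonal. On each eigenspace of $R$ they differ from the $G_\alpha$ only by phases, so both inequalities still hold.
\end{proof}

\end{document}
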